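# Direction-Based Bargaining Without Cycles: Exact Condition-Number Thresholds for Convergence and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Direction-based Bargaining Solution (DiBS) of Gupta et al. reconciles agents using only their preferred states and normalized gradients. Its main theorem asserts global convergence for all smooth, strongly convex costs and gives no rate. We determine exactly when this assertion holds. Consider twice continuously differentiable costs with condition number at most $\kappa$, in dimension at least three and with at least four agents. DiBS converges in every such game if and only if $\kappa\le 5+4\sqrt2$, and its fixed point is unique in every such game if and only if $\kappa\le 3+2\sqrt2$. Strictly below these thresholds we prove, respectively, an $O(1/\sqrt K)$ rate and a geometric rate. Both are independent of the dimension and the number of agents, and both allow constant step sizes and inexact oracles. The thresholds begin a sequence $\kappa_m=1+2(1+\sqrt2)m$: above $\kappa_m$, DiBS can imitate any $m$-dimensional flow. In the plane, we prove convergence without strong convexity.

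## 1 Introduction

We study a mediator who must choose a state for $N$ agents but cannot see their utilities. Gupta et al. [1] proposed DiBS for this situation. It combines the agents' preferred directions, weighting each by the distance from that agent's ideal state. Its iterates are unaffected by increasing transformations of the costs, and its fixed points are Pareto stationary.

The main theorem of [1] states that DiBS approaches its fixed points from every initial state when the costs are smooth and strongly convex. The authors ask for non-asymptotic guarantees and for weaker convexity assumptions. Their proof has a gap (Section 2.1), so the range of validity of the theorem must also be settled. This leads to three questions.

1. *For which costs does DiBS converge, and how fast?*

   **Contribution 1.** For condition number $\kappa<5+4\sqrt2\approx10.66$, the iterates converge to a single fixed point and reach residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps. For $\kappa<3+2\sqrt2\approx5.83$, the fixed point is unique and convergence is geometric. For $C^2$ costs, convergence and uniqueness also hold at the respective endpoints.

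2. *Can these ranges be enlarged?*

   **Contribution 2.** They cannot. For every $\kappa>3+2\sqrt2$, uniqueness and uniform geometric convergence fail. For every $\kappa>5+4\sqrt2$, an open set of initial states can stay away from all fixed points forever. We derive these facts from a construction that embeds an arbitrary $m$-dimensional vector field in DiBS whenever $\kappa>1+2(1+\sqrt2)m$.

3. *Can strong convexity be removed?*

   **Contribution 3.** It can in the plane, where $C^2$ convex costs with unique minimizers suffice. By Contribution 2, no such result holds in any higher dimension.

## 2 On existing guarantees and related work

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The area of the parallelogram spanned by $a$ and $b$ is $\|a\wedge b\|$. The state space is $\mathbb R^n$, with $n\ge2$.

**Bargaining with direction oracles.** Agent $i$ has a cost $\ell^i:\mathbb R^n\to\mathbb R$ with unique minimizer $x^{*,i}$. Put

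$$
h^i(x)=\|x-x^{*,i}\|\,\frac{\nabla\ell^i(x)}{\|\nabla\ell^i(x)\|},\qquad h^i(x^{*,i})=0,\qquad h=\frac1N\sum_{i=1}^Nh^i .
$$

The factor $1/N$, absent in [1], only rescales the step sizes. The *DiBS flow* is $\dot x=-h(x)$, and its *fixed points* are the zeros of $h$. A *run* is a sequence

$$
x_{k+1}=x_k-\alpha_k\big(h(x_k)+\nu_k\big),\qquad \alpha_k>0,\qquad \sum_k\alpha_k=\infty, \tag{DiBS}
$$

where $\nu_k$ is an oracle error. A run is *exact* if every $\nu_k=0$.

**Assumption 1.** Each $\ell^i$ is $\mu^i$-strongly convex, has an $L^i$-Lipschitz gradient, and satisfies $L^i/\mu^i\le\kappa$.

Replacing $\ell^i$ by $\varphi^i\circ\ell^i$, where $(\varphi^i)'>0$, leaves $h$ unchanged. Our convergence results therefore cover all such transformed costs, which need not be convex.

**Definition 1 (Volume monotonicity).** A continuous field $h$ is *$(m,\sigma)$-monotone* on an open set if, for all orthonormal $u_1,\dots,u_m$,

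$$\sum_{j=1}^m\partial_{u_j}\langle h,u_j\rangle\ge\sigma$$

there, in the sense of distributions.

For Lipschitz $h$, this says that almost everywhere the Jacobian has trace at least $\sigma$ on every $m$-plane. For $m=1$ on a convex set, it is strong monotonicity. For smooth $h$, it says that the flow of $-h$ shrinks $m$-dimensional volumes at rate $\sigma$.

### 2.1 Limitations of existing guarantees

**The existing proof omits cross terms.** The proof of [1, Theorem 1(4)] checks that $u^\top\nabla h^i\,u>0$ when $u$ is parallel or orthogonal to $\nabla\ell^i$. It then infers positivity for all $u$, which does not follow.

**Example 1.** Let $\ell^i(x)=\frac12(x_1^2+20x_2^2)$ and $x=(1,\frac1{20})$, so that $\nabla\ell^i(x)=(1,1)$. Then $u^\top\nabla h^i(x)u$ is a positive multiple of

$$(u_1+u_2)\left(u_1+\tfrac1{20}u_2\right)+\tfrac{401}{800}(u_1-u_2)(u_1-20u_2).$$

This is positive at $u=(1,\pm1)$ and negative at $u=(2,1)$.

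**Later guarantees do not close the gap.** Murthy et al. [2, Theorem 1] state that bounded DiBS iterates have a subsequence converging to a zero of $h$, even for nonconvex costs. Theorem 3 below contradicts this conclusion as well as [1, Theorem 1(4)]. Rates for optimization from directions are available for a single agent [3], where there is one preference relation to improve. DiBS comes with no such objective.

### 2.2 Related tools from dynamical systems

That contraction of areas forces convergence is due to Smith [4] and Li and Muldowney [5, 6]; see [7] for an exposition. A version for Lipschitz fields appears in [8, Proposition 3.3]. We claim no credit for this method. Appendix A.2 proves the form we need, for approximate trajectories and with explicit constants. Embedding arbitrary dynamics in a structured class of systems follows an idea of Smale [9] and Poláčik [10].

Our contribution is the exact relation between the agents' conditioning and volume contraction of DiBS, together with the games that attain it.

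## 3 Bargaining below and above the thresholds

Define

$$
\kappa_m=1+2(1+\sqrt2)m,\qquad \sigma_m=\frac{(\sqrt2-1)(\kappa_m-\kappa)}{2\kappa},\qquad \Lambda=\kappa+1 .
$$

Thus $\kappa_1=3+2\sqrt2$ and $\kappa_2=5+4\sqrt2$. All proofs are in Appendix A.

### 3.1 Theoretical properties of DiBS

We begin with the geometry of the field $h$.

**Proposition 1 (Structure of the DiBS field).** *Let Assumption 1 hold and let $1\le m\le n$.*

1. *The field $h$ is $\Lambda$-Lipschitz, and $\langle h^i(x),x-x^{*,i}\rangle\ge\|x-x^{*,i}\|^2/\kappa$.*
2. *If $\kappa<\kappa_m$, then $h$ is $(m,\sigma_m)$-monotone. If $n=2$, then $h$ is $(2,2/\kappa)$-monotone for every $\kappa$.*
3. *If $\kappa=\kappa_m$ and the costs are $C^2$, then on each ball $h$ is $(m,\sigma)$-monotone for some $\sigma>0$.*
4. *Every $x$ lies within $2\kappa\|h(x)\|$ of a Pareto optimal state that all agents weakly prefer to $x$.*

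By part 4, a bound on the residual $\|h\|$ is also a bound on the distance to the Pareto set.

Call a run *$\sigma$-admissible* if, for all $k$,

$$
\alpha_k\le\frac{\sigma}{32\Lambda^2},\qquad \|\nu_k\|\le\frac{\sigma}{32\Lambda}\|h(x_k)\| .
$$

**Theorem 1 (Convergence of DiBS).** *Let Assumption 1 hold, and put $R=\max_i\|x_0-x^{*,i}\|$.*

1. *Suppose that $\kappa<\kappa_2$ and $\sigma=\sigma_2$, or that $n=2$ and $\sigma=2/\kappa$. Then the flow and every $\sigma$-admissible run converge to a single fixed point, and the run satisfies*
$$\sum_{k\ge0}\alpha_k\|h(x_k)\|^2\le\frac{22\Lambda^3R^2}{\sigma}.$$
*In particular, the constant step $\alpha_k=\sigma/(32\Lambda^2)$ gives*
$$\min_{k<K}\|h(x_k)\|^2\le\frac{704\Lambda^5R^2}{\sigma^2K}.$$

2. *If $\kappa<\kappa_1$, there is exactly one fixed point $x^\dagger$, and every $\sigma_1$-admissible run satisfies*
$$\|x_K-x^\dagger\|\le\exp\Big(-\tfrac78\sigma_1\sum_{k<K}\alpha_k\Big)\|x_0-x^\dagger\|.$$

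3. *Suppose that the costs are $C^2$. If $\kappa\le\kappa_2$, then the flow and every exact run with $\alpha_k\to0$ converge to a single fixed point. If $\kappa\le\kappa_1$, the fixed point is unique.*

Uniqueness is the hypothesis under which [1, Theorem 2] derives independence of irrelevant alternatives. Theorem 1 supplies a condition on the individual agents that guarantees it.

We next show what happens above the thresholds. A *balanced frame* of size $N$ in $\mathbb R^m$ consists of unit vectors $u_i$ and nonzero scalars $\lambda_i$ such that

$$
\frac1N\sum_iu_iu_i^\top=\frac Im,\qquad \sum_i\lambda_i=0,\qquad \sum_i\lambda_iu_i=0 .
$$

Balanced frames exist in the following cases.

- For $N=2m$, use each coordinate vector twice, with $\lambda_i=\pm1$.
- For $m=1$ and $N\ge2$, take $u_i=1$ and any nonzero $\lambda_i$ with sum zero.
- For $m=2$ and $N\ge4$, take $u_i$ at angle $2\pi i/N$ and $\lambda_i=\cos(4\pi i/N+\varphi)$, choosing $\varphi$ so that none vanishes. The identities hold because $N$ divides none of $1,2,3$.

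**Theorem 2 (DiBS can imitate any flow).** *Let $\kappa>\kappa_m$ and $n>m$, and suppose that $\mathbb R^m$ has a balanced frame of size $N$. Fix a smooth $F:\mathbb R^m\to\mathbb R^m$ and a radius $r_0$. There are $q,\eta_0>0$ and a smooth $b:\mathbb R^m\to\mathbb R^{n-m}$ with the following property. For each $\eta\in(0,\eta_0]$, there are $N$-agent games, indexed by small $s>0$, whose costs are $C^\infty$ and satisfy Assumption 1, and whose fields satisfy*

$$
\frac qs\,h(sy,sz)\longrightarrow\big(\eta F(y),\;z+\eta b(y)\big)\qquad(s\to0),
$$

*uniformly for $\|(y,z)\|\le r_0$.*

The choice $F(y)=-y$ shows that no $\kappa_m$ in Proposition 1 can be increased when $n>m$, because $(m,0)$-monotonicity survives rescaling and uniform limits. The cases $m=1,2$ give the following result.

**Theorem 3 (Sharpness of the thresholds).** *All games below have $C^\infty$ costs satisfying Assumption 1.*

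1. *If $\kappa>\kappa_2$, $n\ge3$ and $N\ge4$, there are a game, a compact set $\mathcal T$ with nonempty interior, and $\bar\alpha>0$ such that $\mathcal T$ contains no fixed point. The flow, and every exact run with $\sup_k\alpha_k\le\bar\alpha$, remain in $\mathcal T$ when started there.*
2. *If $\kappa>\kappa_1$, $n\ge2$ and $N\ge2$, some game has at least two fixed points.*
3. *If $\kappa>\kappa_1$ and $n=N=2$, there is $c>0$ with the following property. For every small $\varepsilon>0$, there are a game and an initial state with $R\le1$ such that every exact run with $\sup_k\alpha_k\le\frac12$ has $\|h(x_k)\|>\varepsilon$ whenever $\sum_{j<k}\alpha_j\le c/\varepsilon$.*

Part 1 concerns convergence to fixed points. It does not assert that the iterates avoid the Pareto set. Combining Theorems 1 and 3 gives the exact range of the original theorem.

**Corollary 1 (Exact range).** *Fix $n\ge3$ and $N\ge4$, and consider all games with $C^2$ costs satisfying Assumption 1.*

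1. *The flow approaches the fixed points in every game, from every initial state, if and only if $\kappa\le5+4\sqrt2$. The same equivalence holds for exact runs with $\sum_k\alpha_k^2<\infty$.*
2. *Every game has a unique fixed point if and only if $\kappa\le3+2\sqrt2$.*

In the plane, Assumption 1 can be dropped.

**Theorem 4 (Planar convergence without strong convexity).** *Let $n=2$, and let each cost be convex and $C^2$, with a unique minimizer. Every exact run with $\sum_k\alpha_k^2<\infty$ is bounded, and its distance to the set of fixed points tends to zero.*

### 3.2 Working with estimated directions

Directions can be estimated from pairwise comparisons [3, 11]. Suppose that the preferred states are known and each estimated direction has error at most $\vartheta$. The proof of Theorem 1(1) keeps an admissible run within $2\Lambda R$ of $x_0$, so $\|\nu_k\|\le3\vartheta\Lambda R$.

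With the constant step above, the accuracy $\vartheta=\sigma\varepsilon/(96\Lambda^2R)$ therefore keeps the run admissible until $\|h(x_k)\|\le\varepsilon$ first occurs. This takes $O(1+\Lambda^5R^2/(\sigma^2\varepsilon^2))$ estimates per agent, whatever the values of $n$ and $N$.

## 4 Conclusion

We identified the exact condition numbers at which DiBS loses uniqueness and convergence, proved rates below them, and removed strong convexity in the plane. Three questions remain. Our convergence theorem covers two and three agents, but we have shown $5+4\sqrt2$ to be sharp only for four or more. Quadratic costs may admit larger thresholds. Finally, for $\kappa_1<\kappa<\kappa_2$, the worst-case iteration count is determined only to lie between orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

## A Proofs

### A.1 Proof of Proposition 1

Fix an agent, with cost $\ell$ and minimizer $x^*$, and put $\delta=(\kappa-1)/(\kappa+1)$. After multiplication by a positive constant, $\ell$ is $(1-\delta)$-strongly convex and $(1+\delta)$-smooth. Then $x\mapsto\nabla\ell(x)-x$ is $\delta$-Lipschitz. Almost everywhere the Hessian is $I+E$, with $E$ symmetric and $\|E\|\le\delta$.

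For $x\ne x^*$, define

$$
r=\frac{x-x^*}{\|x-x^*\|},\quad g=\frac{\nabla\ell(x)}{\|\nabla\ell(x)\|},\quad q=\frac{\|\nabla\ell(x)\|}{\|x-x^*\|},\quad P=I-gg^\top,\quad w=qr-g .
$$

We have $\|qg-r\|\le\delta$, so $1-\delta\le q\le1+\delta$. Since $g$ and $r$ are unit vectors, $\|w\|=\|qg-r\|\le\delta$. Differentiation gives

$$
\nabla h^i=gr^\top+\frac{P(I+E)}q=\frac1q\big(I+gw^\top+PE\big). \tag{1}
$$

**1. Lipschitz and radial bounds.** The first expression in (1) has norm at most $1+\kappa$. The field $h^i$ is locally Lipschitz off $x^*$ and continuous at $x^*$, so it is $\Lambda$-Lipschitz. Also $\langle g,r\rangle\ge(1-\delta)/q\ge1/\kappa$. This proves part 1.

**2. Traces.** Any $m$-plane has an orthonormal basis $u,u_2,\dots,u_m$ with $u_2,\dots,u_m\perp g$ and $\langle u,g\rangle\ge0$. For $j\ge2$,

$$q\,u_j^\top\nabla h^i\,u_j=1+u_j^\top Eu_j\ge1-\delta .$$

For the remaining vector,

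$$
q\,u^\top\nabla h^i\,u=1+\langle u,g\rangle\langle w,u\rangle+\langle Pu,Eu\rangle\ge1-\delta\big(\langle u,g\rangle+\|Pu\|\big)\ge1-\sqrt2\,\delta. \tag{2}
$$

So $q$ times the trace is at least $m-(m-1+\sqrt2)\delta=(1+\delta)\sigma_m$. If $\kappa<\kappa_m$, the trace is at least $\sigma_m$. If $n=2$, the first expression in (1) has trace at least $1/\kappa+1/\kappa$. Averaging over the agents proves part 2.

**3. The endpoint.** Let $\kappa=\kappa_m$ and let $\ell$ be $C^2$. Take the closure of the set of tuples $(r,g,q,E)$ arising from points $x\neq x^*$ in a given closed ball. This set is compact, and every tuple in it satisfies

$$
\|qg-r\|=\delta\quad\Longrightarrow\quad Er=qg-r. \tag{3}
$$

Indeed, for $x\ne x^*$ we have $qg-r=\int_0^1E(x^*+t(x-x^*))\,r\,dt$. The integrand is continuous and has norm at most $\delta$, so equality of norms forces it to be constant. Tuples obtained as $x\to x^*$ satisfy $Er=qg-r$ outright.

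By compactness, it suffices to show that no tuple gives trace zero on an $m$-plane. Trace zero requires equality in (2). Writing $\tau=\sqrt2Pu$, this means

$$
\langle u,g\rangle=\langle u,\tau\rangle=\tfrac1{\sqrt2},\qquad qr=g-\delta u,\qquad Eu=-\delta\tau .
$$

Symmetry of $E$ and $\|E\|\le\delta$ then give $E\tau=-\delta u$. Since $\|w\|=\delta$, (3) applies, and

$$
q\langle\tau,Er\rangle=-\langle\tau,qr\rangle=\frac\delta{\sqrt2},\qquad q\langle E\tau,r\rangle=\delta^2-\frac\delta{\sqrt2}.
$$

These quantities must agree, which is impossible for $0<\delta<1$. This proves part 3.

**4. Distance to the Pareto set.** Let $y$ minimize $\sum_i\ell^i$ over the compact set of states that all agents weakly prefer to $x$. Then $y$ is Pareto optimal. If $x$ is some agent's minimizer, then $y=x$. Otherwise, strong convexity gives $\langle\nabla\ell(x),x-y\rangle\ge\frac{1-\delta}2\|x-y\|^2$. Dividing by $q$ yields $\langle h^i(x),x-y\rangle\ge\|x-y\|^2/(2\kappa)$. Average over the agents and apply Cauchy–Schwarz. ∎

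### A.2 Two lemmas on area contraction

For a closed Lipschitz curve $\gamma$, let $A(\gamma)$ be the infimum of the areas, counted with multiplicity, of Lipschitz discs with boundary $\gamma$. It is finite, as a cone over $\gamma$ shows. If $V$ is a $\Lambda$-Lipschitz field and $f_1,f_2$ are $1$-Lipschitz functions, then

$$
\Big|\oint_\gamma\langle V,dx\rangle\Big|\le2\Lambda A(\gamma),\qquad\Big|\oint_\gamma f_1\,df_2\Big|\le A(\gamma). \tag{4}
$$

For smooth data this is Stokes' theorem. The general case follows by mollification: the mollified data converge uniformly, and the derivatives of the mollified $f_2$ along $\gamma$ converge weak-$*$.

**Lemma 1.** *If $h$ is $(2,\sigma)$-monotone on an open convex set containing $\gamma$, then*

$$\sigma A(\gamma)\le\oint\|h(\gamma)\wedge\dot\gamma\|.$$

*Proof.* By mollification, we may assume that $h$ is smooth near the convex hull of $\gamma$. Projection onto this hull does not increase area, so it suffices to consider discs inside it.

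For orthonormal $u_1,u_2$ and $J=\nabla h$,

$$
\|(I-tJ)u_1\wedge(I-tJ)u_2\|=1-t\big(u_1^\top Ju_1+u_2^\top Ju_2\big)+O(t^2),
$$

uniformly on the hull. Thus $x\mapsto x-th(x)$ multiplies the area of each disc by at most $1-\sigma t+O(t^2)$. The annulus swept by $\gamma-t'h(\gamma)$, for $0\le t'\le t$, has area at most $t\oint\|h\wedge\dot\gamma\|+O(t^2)$. Gluing it to the image disc gives another disc with boundary $\gamma$. Hence

$$A(\gamma)\le(1-\sigma t+O(t^2))A(\gamma)+t\oint\|h\wedge\dot\gamma\|+O(t^2).$$

Divide by $t$ and let $t\to0$. ∎

A *$\theta$-trajectory* is a locally Lipschitz curve on $[0,\infty)$ satisfying $\|\dot x+h(x)\|\le\theta\|h(x)\|$ almost everywhere. For $s<t$, let $W(s,t)$ be the arc-length integral of $\|h\|$ over the straight segment from $x(s)$ to $x(t)$.

**Lemma 2.** *Let $h$ be $\Lambda$-Lipschitz on $\mathbb R^n$ and $(2,\sigma)$-monotone on an open convex set $\Omega$, where $0<\sigma\le\Lambda$. Put $\theta=\sigma/(8\Lambda)$. Every $\theta$-trajectory in $\Omega$ satisfies*

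$$\int_s^t\|h(x)\|^2\le\frac{5\Lambda}{\sigma}W(s,t).$$

*If the trajectory is bounded, it converges to a zero of $h$.*

*Proof.* **1. The integral bound.** Close the arc $x([s,t])$ by the straight segment to obtain a loop $\gamma$. Write $\mathcal E=\int_s^t\|h(x)\|^2$ and $W=W(s,t)$. Along the arc,

$$-\langle h,\dot x\rangle\ge(1-\theta)\|h\|^2,\qquad\|h\wedge\dot x\|\le\theta\|h\|^2 .$$

By (4) and Lemma 1,

$$
(1-\theta)\mathcal E-W\le2\Lambda A(\gamma)\le\frac{2\Lambda}\sigma(\theta\mathcal E+W).
$$

Since $\theta\le\frac18$, this gives $\frac58\mathcal E\le3\Lambda W/\sigma$. Therefore

$$
\mathcal E\le5\Lambda W/\sigma,\qquad A(\gamma)\le2W/\sigma. \tag{5}
$$

**2. Short arcs are nearly straight.** Put $\phi(t)=\|h(x(t))\|$. We have $\|\frac d{dt}h(x(t))\|\le2\Lambda\phi(t)$. So either the curve is constant at a zero, or $\phi$ never vanishes. Assume the latter, and put $t_0=1/(8\Lambda)$. For almost every $t'\in[s,s+t_0]$, Gronwall's inequality gives $e^{-1/4}\le\phi(t')/\phi(s)\le e^{1/4}$ and

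$$
\|\dot x(t')+h(x(s))\|\le\big(e^{1/4}-1+\tfrac18e^{1/4}\big)\phi(s)\le\tfrac12\phi(s).
$$

Thus, for $0<t-s\le t_0$, the chord length $d=\|x(t)-x(s)\|$ is positive and the arc has length at most $3d$.

**3. Long arcs enclose little area.** If $t-s\ge t_0$, then $\mathcal E\ge\phi(s)^2/(16\Lambda)$. Also $W\le d\phi(s)+\Lambda d^2/2$. By (5),

$$\phi(s)^2\le\frac{80\Lambda^2}\sigma\Big(d\phi(s)+\frac{\Lambda d^2}2\Big).$$

So $\phi(s)\le C_1d$, and in particular $d>0$. The second bound in (5) now gives $A(\gamma)\le C_2d^2$. Both constants depend only on $\Lambda$ and $\sigma$.

**4. Arcs stay close to their endpoints.** Put $M=4C_2+4$. We claim that

$$
\|x(t')-x(s)\|<M\|x(t)-x(s)\|\qquad(s\le t'\le t,\ s<t). \tag{6}
$$

Suppose not. By step 2, every violation has $t-s>t_0$. By compactness, within some bounded time interval there is a violation with $t-s$ minimal. Put $a=x(t')$. Minimality and continuity give

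$$
\|a-y\|\le M\|y'-y\|\qquad\text{for }y\in x([s,t']),\ y'\in x([t',t]).
$$

In particular, $\|a-x(s)\|=Md$. Define the $1$-Lipschitz functions

$$
f_1(y)=\min\{\operatorname{dist}(y,x([t',t])),\,d/2\},\qquad f_2(y)=\max\{\|y-a\|,\,Md/2\}.
$$

On the first subarc, $f_1=d/2$ wherever $\|y-a\|\ge Md/2$, and $f_2$ is locally constant elsewhere. This subarc therefore contributes $-Md^2/4$ to $\oint f_1\,df_2$. The second subarc contributes zero, and the closing segment contributes at most $d^2/2$ in absolute value. By (4) and step 3, $Md^2/4-d^2/2\le C_2d^2$. This contradicts the choice of $M$.

**5. Convergence.** If the trajectory is bounded, choose times $t_j\to\infty$ with $x(t_j)\to z$. Apply (6) with $s=t_j$ and $t=t_l$, and let $l\to\infty$. This gives $\|x(t')-x(t_j)\|\le M\|z-x(t_j)\|$ for all $t'\ge t_j$, so $x(t)\to z$. Since $W(0,t)$ is bounded, $\int_0^\infty\|h(x)\|^2<\infty$. Hence $h(z)=0$. ∎

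### A.3 Proof of Theorem 1

**Proof sketch.** The polygon through the iterates is a bounded $\theta$-trajectory. Proposition 1 then allows us to apply Lemma 2.

**1. Runs are $\theta$-trajectories.** Traverse the edge from $x_k$ to $x_{k+1}$ at constant speed in time $\alpha_k$. Suppose that $\theta\le\frac12$, $\Lambda\alpha_k\le\theta/4$ and $\|\nu_k\|\le\frac\theta4\|h(x_k)\|$. On this edge, $\|h(x)-h(x_k)\|\le\frac\theta3\|h(x_k)\|$. Consequently,

$$
\|h(x)\|\ge\tfrac56\|h(x_k)\|,\qquad\|\dot x+h(x)\|\le\tfrac{7\theta}{12}\|h(x_k)\|\le\theta\|h(x)\|. \tag{7}
$$

A $\sigma$-admissible run thus gives a $\theta$-trajectory with $\theta=\sigma/(8\Lambda)$. The values of $\sigma$ in parts 1 and 2 satisfy $\sigma\le2\le\Lambda$, so $\theta\le1/(2\kappa)$. The flow is a $\theta$-trajectory for every $\theta\geq 0$.

**2. Trajectories are bounded.** Let $\theta\le1/(2\kappa)$, $d=\|x-x_0\|$ and $\rho_i=\|x-x^{*,i}\|\ge d-R$. Proposition 1(1) and $\|h\|\le\frac1N\sum_i\rho_i$ give

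$$
\langle\dot x,x-x_0\rangle\le-\frac1N\sum_i\rho_i\Big(\frac{\rho_i}\kappa-R-\theta d\Big)\le-\frac1N\sum_i\rho_i\,\frac{d-2\Lambda R}{2\kappa}.
$$

Hence $\|x(t)-x_0\|\le2\Lambda R$ for all $t$.

**3. Convergence and rate.** Under the hypotheses of part 1, Proposition 1(2) and Lemma 2 give convergence to a fixed point. Since $\|h(x)\|\le R+\|x-x_0\|$,

$$W(0,t)\le2\Lambda R^2+2\Lambda^2R^2\le3\Lambda^2R^2 .$$

Lemma 2 and (7) yield

$$\sum_k\alpha_k\|h(x_k)\|^2\le\frac{36}{25}\cdot\frac{15\Lambda^3R^2}\sigma\le\frac{22\Lambda^3R^2}\sigma.$$

This proves part 1.

**4. The geometric rate.** If $\kappa<\kappa_1$, then $h$ is $\sigma_1$-strongly monotone. It has a zero $x^\dagger$ by part 1, and this zero is unique. With $\theta=\sigma_1/(8\Lambda)$,

$$\langle\dot x,x-x^\dagger\rangle\le-(\sigma_1-\theta\Lambda)\|x-x^\dagger\|^2=-\tfrac78\sigma_1\|x-x^\dagger\|^2 .$$

Integration proves part 2.

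**5. The endpoints.** For an exact run with $\alpha_k\to0$ and any $\theta\in(0,\frac12]$, some tail of the polygon is a $\theta$-trajectory. Step 2, applied to a tail, shows that the run is bounded. If $\kappa\le\kappa_2$, Proposition 1(2)–(3) provides $\sigma\in(0,\Lambda]$ on a ball containing the run. Lemma 2 applies to a later tail, and likewise to the flow. If $\kappa\le\kappa_1$, then $h$ is strongly monotone on every ball, so its zero is unique. ∎

### A.4 Proof of Theorem 2

**Proof sketch.** We make each agent attain equality in the trace bound at the origin. The averaged Jacobian then vanishes on an $m$-plane, and small changes to the costs prescribe the motion there.

Put

$$\delta=\frac m{m-1+\sqrt2},\qquad\bar\delta=\frac{\kappa-1}{\kappa+1}.$$

Since $(1+\delta)/(1-\delta)=\kappa_m$, we have $\delta<\bar\delta$. Let $U=\mathbb R^m\times\{0\}$, with orthogonal projection $\Pi$, and fix a unit vector $e\perp U$.

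**1. One extremal agent.** For a unit vector $u\in U$ and $\lambda\ne0$, put

$$
g=\frac{u+e}{\sqrt2},\quad\tau=\frac{u-e}{\sqrt2},\quad v=g-\delta u,\quad q=\|v\|=\sqrt{1-\sqrt2\delta+\delta^2}.
$$

Define $E$ by $Eu=-\delta\tau$ and $Ee=\delta g$, with $E=-\delta I$ on $U\cap u^\perp$ and $E=0$ on $U^\perp\cap e^\perp$. This matrix is symmetric and has norm $\delta$.

We construct a $C^\infty$ cost $\ell$ with minimizer $-\lambda v$ such that

$$
\|\nabla^2\ell-I\|\le\frac{\delta+\bar\delta}2\ \text{ everywhere},\qquad\nabla\ell(x)=\lambda q^2g+(I+E)x\ \text{ near }0. \tag{8}
$$

We have $\|q^2g-v\|=q\|g-v\|=\delta\|v\|$. So there is a matrix $E_0$, equal to $\delta$ times a symmetric orthogonal matrix, with $E_0v=q^2g-v$.

Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\epsilon>0$, set

$$
\chi(x)=\chi_0\Big(\epsilon\log\frac{2\|x\|}{|\lambda|q}\Big),\qquad\chi(0)=1,
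$$

$$
\ell(x)=\tfrac12(x+\lambda v)^\top(I+E_0)(x+\lambda v)+\tfrac12\chi(x)\,x^\top(E-E_0)x .
$$

Because $\|x\|\|\nabla\chi\|+\|x\|^2\|\nabla^2\chi\|=O(\epsilon)$, we have

$$\nabla^2\ell=I+(1-\chi)E_0+\chi E+O(\epsilon)$$

uniformly on $\mathbb R^n$. The cutoff equals $1$ near $0$ and vanishes near $-\lambda v$. Thus, for small $\epsilon$, (8) holds and the minimizer is $-\lambda v$.

**2. Its field at the origin.** At $0$, the distance to the minimizer is $|\lambda|q$ and the gradient has norm $|\lambda|q^2$. Hence $h^i(0)=\lambda qg$. With $P=I-gg^\top$, formula (1) gives

$$q\nabla h^i(0)=I-\delta gu^\top+PE .$$

This matrix maps $u$ to $u-\delta(g+\tau)=(1-\sqrt2\delta)u$. It acts as $1-\delta$ on $U\cap u^\perp$ and as the identity on $U^\perp$. Therefore

$$q\nabla h^i(0)=I-\delta\Pi-(\sqrt2-1)\delta\,uu^\top .$$

**3. Balancing the agents.** Use one such agent for each pair $(u_i,\lambda_i)$ in the balanced frame. The frame identities and the choice of $\delta$ give

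$$
h(0)=0,\qquad q\nabla h(0)=I-\delta\Big(1+\frac{\sqrt2-1}m\Big)\Pi=I-\Pi. \tag{9}
$$

**4. Encoding $F$.** By integrating along lines parallel to $u_i$, choose a smooth $\Phi^i$ on $U$ with $\partial_{u_i}\Phi^i=\langle u_i,F\rangle$. Put

$$
\bar\Phi=\frac1N\sum_i\Phi^i,\qquad\psi^i=\frac{4m^2}{2m-1}\bar\Phi-2m\Phi^i .
$$

For $a\in U$, agent $i$'s projection is $P_ia=a-\frac12\langle u_i,a\rangle(u_i+e)$. Hence the $U$-component of $\frac1N\sum_iP_i\nabla\psi^i$ is

$$
\Big(1-\frac1{2m}\Big)\frac{4m^2}{2m-1}\nabla\bar\Phi-2m\nabla\bar\Phi+\frac mN\sum_iu_iu_i^\top F=F .
$$

Let $b(y)$ be its $U^\perp$-component.

**5. Perturbing the costs.** Choose $\Psi^i\in C_c^\infty(\mathbb R^n)$ with $\Psi^i(y,z)=\psi^i(y)$ on the ball of radius $r_0+1$. Replace $\ell^i(x)$ by

$$\ell^i(x)+\eta s^2\Psi^i(x/s).$$

Choose $\eta_0$ so that $\eta_0\sup\|\nabla^2\Psi^i\|\le(\bar\delta-\delta)/2$ for all $i$. The new Hessians lie within $\bar\delta$ of $I$, whatever the value of $s$, so Assumption 1 holds. For small $s$, the minimizers are unchanged.

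Let $\xi=(y,z)$ with $\|\xi\|\le r_0$. For small $s$, the new gradient at $s\xi$ is

$$\lambda_iq^2g_i+s\big[(I+E_i)\xi+\eta\nabla\psi^i(y)\big],$$

where $g_i$ and $E_i$ are the objects of step 1 for agent $i$. Taylor expansion of its normalization shows that the new field of agent $i$ at $s\xi$ is

$$h^i(0)+s\nabla h^i(0)\xi+\frac{s\eta}qP_i\nabla\psi^i(y)+O(s^2),$$

uniformly in $\xi$. Here $h^i(0)$ and $\nabla h^i(0)$ are the values from step 2. Averaging and using (9) and step 4 proves the theorem. ∎

### A.5 Proof of Theorem 3

In parts 1 and 2, write $G(y,z)=(\eta F(y),z+\eta b(y))$ for the limit in Theorem 2. Take $\eta$ small enough that $\eta\|b(y)\|\le\frac12$ for $\|y\|\le r_0$.

**1. A trap without fixed points.** Take $m=2$, $r_0=3$ and

$$F(y)=(\|y\|^2-1)y+Qy,$$

where $Q$ is rotation through a right angle. Let $\mathcal T_0$ be the set on which

$$c_1=\tfrac14-\|y\|^2,\qquad c_2=\|y\|^2-4,\qquad c_3=\|z\|^2-1$$

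are all nonpositive. On the face $\mathcal T_0\cap\{c_j=0\}$, we have $\langle\nabla c_j,G\rangle>0$. On all of $\mathcal T_0$,

$$\langle(Qy,0),G\rangle=\eta\|y\|^2\ge\eta/4 .$$

By compactness, these strict inequalities also hold for $\tilde h(\xi)=(q/s)h(s\xi)$ when $s$ is small. Thus $\tilde h$ has no zero in $\mathcal T_0$, and the flow of $-\tilde h$ cannot leave $\mathcal T_0$.

Small discrete steps cannot leave it either. Near the $j$th face,

$$c_j(\xi-\beta\tilde h(\xi))\le c_j(\xi)-c'\beta+C\beta^2$$

for constants $c',C>0$. Away from that face, $c_j$ is bounded above by a negative constant. Hence every sufficiently small step $\beta$ preserves all three constraints. A DiBS step $\alpha$ corresponds to $\beta=\alpha/q$, so $\mathcal T=s\mathcal T_0$ has the required properties.

**2. Two fixed points.** Take $m=1$, $r_0=\sqrt{n+2}$ and $F(y)=y^3-y$. Consider the disjoint boxes

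$$\{|y\mp1|\le\tfrac12\}\times[-1,1]^{n-1}.$$

In each box, every coordinate of $G$ is negative on the corresponding lower face and positive on the upper face. The same is true of $\tilde h$ for small $s$. By the Poincaré–Miranda theorem, each box contains a zero of $\tilde h$.

**3. Slow convergence.** Use the two agents from steps 1–3 of Appendix A.4, with $m=1$, $n=2$ and $\lambda=\pm1$. Here $\delta=q=1/\sqrt2$, and the minimizers are $\mp e/\sqrt2$. By (8), for small $y$ their gradients at $yu$ are

$$\Big(\pm\frac12+\frac y{\sqrt2}\Big)g .$$

The gradients point in opposite directions, and $yu$ is equidistant from the minimizers. So $h(yu)=0$ for all small $y$.

Add $\eta\Psi$ to both costs, where $\Psi\in C_c^\infty$ equals $y$ near the origin and vanishes near the minimizers. Assumption 1 holds for small $\eta\ge0$. The resulting field is smooth in $(y,z,\eta)$ near the origin and vanishes when $z=\eta=0$. At the origin,

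$$q\,\partial_zh=e,\qquad q\,\partial_\eta h=Pu=(u-e)/2 .$$

There is therefore $c_0>0$ such that, for $|y|,|z|,\eta\le c_0$,

$$
q\,h(y,z)=\big(\tfrac\eta2,\;z-\tfrac\eta2\big)+\zeta,\qquad\|\zeta\|\le\frac{|z|+\eta}{10}.
$$

Suppose that $|y|\le c_0$ and $|z|\le\eta$. Then the first coordinate of $h$ lies in $(\eta/3,\eta)$. A step of size $\alpha\le\frac12$ replaces $z$ by

$$(1-\alpha/q)z+(\alpha/q)(\eta/2-\zeta_2)\in[-\eta,\eta].$$

Start at $x_0=0$, so that $R=1/\sqrt2$. By induction, whenever $\sum_{j<k}\alpha_j\le c_0/\eta$, we have $|y_k|\le c_0$ and $|z_k|\le\eta$, and hence $\|h(x_k)\|>\eta/3$. Take $\eta=3\varepsilon$ and $c=c_0/3$. ∎

### A.6 Proof of Theorem 4

**Proof sketch.** The field has positive divergence, but it need not be Lipschitz at the preferred states. We apply Lemma 1 to loops that bypass those states.

Let $Z$ be the set of preferred states. The field $h$ is continuous everywhere and $C^1$ off $Z$.

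**1. Runs are bounded.** A convex function with a unique minimizer has bounded sublevel sets. For large $\|x\|$, convexity therefore gives $\langle\nabla\ell^i(x),x\rangle\ge\ell^i(x)-\ell^i(0)>0$. Outside some ball, $\langle h(x),x\rangle\ge0$ and $\|h(x)\|\le2\|x\|$, so

$$\|x_{k+1}\|^2\le(1+4\alpha_k^2)\|x_k\|^2 .$$

Steps taken from inside that ball have bounded length, and $\prod_k(1+4\alpha_k^2)<\infty$. Hence the run lies in some open ball $\Omega$.

**2. A common preferred state.** If $Z=\{x^*\}$, then

$$\|x_{k+1}-x^*\|^2\le(1+\alpha_k^2)\|x_k-x^*\|^2-2\alpha_k\langle h(x_k),x_k-x^*\rangle .$$

The inner product is continuous and positive off $x^*$. So $\|x_k-x^*\|$ converges, and $\sum_k\alpha_k=\infty$ forces its limit to be zero. Assume from now on that $|Z|\ge2$.

**3. The divergence is positive.** The first expression in (1) and convexity give $\operatorname{div}h^i\ge\langle g,r\rangle>0$ off $x^{*,i}$. Every point is at least $\frac12\operatorname{diam}Z$ from some preferred state. By compactness, $\operatorname{div}h\ge\sigma>0$ on $\Omega\setminus Z$.

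This inequality extends across $Z$ as a distribution. Indeed, cutting off a test function within distance $\epsilon$ of $Z$ introduces an error $O(\epsilon)$, because $h$ is bounded. Thus $h$ is $(2,\sigma)$-monotone on $\Omega$.

**4. A recurrent point that is not fixed.** Let $x(t)$ be the polygon through the iterates. Uniform continuity gives $\|\dot x+h(x)\|\to0$. Suppose that some limit point $z$ has $h(z)\ne0$, and put $v=-h(z)/\|h(z)\|$. On a small disc around $z$, at all late times,

$$\langle\dot x,v\rangle\ge\tfrac12\|\dot x\|\ge\tfrac14\|h(z)\| .$$

The polygon leaves this disc after every late visit, so it has limit points on every smaller concentric circle. Replacing $z$ by one of them, and keeping $v$, we may assume that the displayed inequalities hold on a closed disc $B(z,\rho)$ disjoint from $Z$.

Fix $\epsilon<\rho/4$ so small that the closed $\epsilon$-discs around the points of $Z$ are disjoint from each other and from $B(z,\rho)$. Choose late times $s<t$ with $x(s),x(t)\in B(z,\epsilon)$ such that the polygon leaves $B(z,\rho)$ in between.

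Follow the polygon from time $s$. Whenever it meets one of the discs around $Z$, take a straight chord to its last point in that disc up to time $t$, and continue from there. Finally, join $x(t)$ to $x(s)$. The resulting loop $\gamma$ has at most $N+1$ added segments, each of length at most $2\epsilon$.

**5. The loop gives a contradiction.** For late $s$, every edge that is wholly or partly retained stays at least $\epsilon/2$ from $Z$. There $\nabla h$ is bounded, so $\|h\wedge\dot x\|\le C_\epsilon\alpha_k$ on edge $k$. If $k(s)$ is the edge traversed at time $s$, Lemma 1 gives

$$\sigma A(\gamma)\le C\epsilon+C_\epsilon\sum_{k\ge k(s)}\alpha_k^2,$$

where $C$ does not depend on $\epsilon$, and neither constant depends on $s$ or $t$.

Now integrate the $1$-Lipschitz field $V(y)=\max\{0,\rho-\|y-z\|\}\,v$ around $\gamma$. The initial arc up to radius $\rho/2$ has length at least $\rho/4$ and contributes at least $\rho^2/16$. The other retained arcs contribute nonnegative amounts, the chords contribute zero, and the closing segment contributes at least $-2\epsilon\rho$. By (4),

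$$\frac{\rho^2}{16}-2\epsilon\rho\le\frac2\sigma\Big(C\epsilon+C_\epsilon\sum_{k\ge k(s)}\alpha_k^2\Big).$$

Letting $s\to\infty$ and then $\epsilon\to0$ gives a contradiction. Every limit point of the bounded run is therefore a fixed point. ∎
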